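# Pointwise Identification of Rough Nonlinearities in Wiener Systems: Infinite Memory Can Be Easier Than Finite Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—The censored sample mean recovers the nonlinearity of a Wiener system at a point with mean square error $O(N^{-2/(S+3)})$, where $S$ is the memory length. It needs regularity only at that point and no knowledge of the input density. We ask for the best rate when so little is assumed. The input is i.i.d., bounded and centered, with an unknown bounded density that stays away from zero near the origin and the estimation point. The noise is sub-Gaussian, and the nonlinearity is Lipschitz at the estimation point only. The minimax rate is $N^{-1/2}$ for $S=1$ and $(\log N/N)^{1/2}$ for every finite $S\ge2$. The obstruction is a resonance between the nonlinearity and the input density. For $S=1$ it affects a Baire-generic continuous system and also excludes any polynomial rate for the filter. A tail of the impulse response can destroy the resonance. For exponentially decaying responses with taps on every scale, including all stable rational filters of infinite memory, the error $O(N^{-2/3+\varepsilon})$ is attained. The exponent $2/3$ is optimal even if the filter is known.**

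***Index Terms*—Censored sample mean, minimax rate, nonparametric identification, Wiener system.**

## I. INTRODUCTION

This paper concerns estimation of the characteristic $\mu$ of a Wiener system at a point $x$, when the filter and the input density are unknown. Mzyk [1] proposed averaging the outputs at those times when the last $S+1$ inputs are close to $(x,0,\dots,0)$. He obtained the rate $N^{-2/(S+3)}$ for finite impulse response (FIR) filters, and consistency for infinite impulse response (IIR) filters. Related kernel estimates appear in [2], [3], and a method that first estimates the filter is given in [4].

A Wiener system is a single-index model. For Lipschitz links, the one-dimensional rate $(\log N/N)^{2/3}$ is known in the Gaussian white noise model [5] and in regression with two covariates and a known design density [6]. The logarithm is necessary [6], [7]. These results assume that the link is Hölder continuous on an interval. The censored sample mean only compares $\mu(t)$ with $\mu(x)$, and is unaffected by oscillations of $\mu$ or of the input density. This raises a question: *how much of its slow rate is forced by these weak assumptions?*

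Under the assumptions of Section II, we show the following.

1. For FIR filters the optimal exponent is $1/2$ for every order $S\ge1$. We determine the rate up to constants.
2. The exponent $1/2$ cannot be improved even if the constants may depend on the system.
3. The optimal exponent becomes $2/3$ if the filter has a tail with taps on every scale, or if the input density is known.

Thus infinite memory can make identification faster.

Some ingredients are borrowed. Comparing candidate directions in pairs comes from [5], [6], and a min–max combination of pairwise estimates is used in [8]. That ignorance of a rough design law can limit estimation was shown for other models in [9], [10]. Here the design law is a product of identical factors, which leaves little freedom for a lower bound. To our knowledge, the resonance construction that overcomes this, and its failure for IIR filters, are new.

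## II. STATEMENT OF THE PROBLEM

We observe $(u_k,y_k)$, $k=1,\dots,N$, where
$$y_k=\mu(x_k)+z_k,\qquad x_k=\sum_{j=0}^{S}\lambda_ju_{k-j},\qquad 1\le S\le\infty. \tag{1}$$
Fix $x$, a number $\eta\in(0,1)$, and positive constants $u_{\max},\rho,c_0,C_0,\zeta,L,M,\sigma$. Put $I=[-\rho,\rho]\cup[x-\rho,x+\rho]$ and $\Lambda=\zeta\eta/(1-\eta)$. The class $\mathcal W_S$ is defined as follows.

**A1)** The $u_k$ are i.i.d. with zero mean. Their density $\vartheta$ on $[-u_{\max},u_{\max}]$ satisfies $\vartheta\le C_0$, and $\vartheta\ge c_0$ on $I$.

**A2)** $\lambda_0=1$ and $|\lambda_j|\le\zeta\eta^j$ for $j\ge1$.

**A3)** The function $\mu$ is Borel, $|\mu(x)|\le M$, and
$$|\mu(t)-\mu(x)|\le L|t-x|\quad\text{for } |t-x|\le\rho. \tag{2}$$

**A4)** The noise is independent of the input, and $E\exp(\sum c_kz_k)\le\exp(\sigma^2\sum c_k^2/2)$ for all finite real sequences $(c_k)$.

To avoid a degenerate class, we suppose that some continuous density $\vartheta_0$ satisfies A1) with both inequalities strict.

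Assumption A4) admits correlated noise, such as centered Gaussian noise with bounded spectral density. It replaces the ergodicity in [1], which is not quantitative. The Lipschitz condition in [1] is printed for $\mu(x+\delta)-\mu(x-\delta)$, while the bias bound there uses (2). Since (2) implies the printed condition, our lower bounds hold under either reading. The zero mean is not assumed in [1], and we need it only for the IIR upper bounds.

The minimax risk over a class $\mathcal W$ is
$$R_N(\mathcal W)=\inf_{\hat\mu_N}\sup_{\mathcal W}E[\hat\mu_N-\mu(x)]^2 .$$
Throughout, $N$ is large. The symbols $c,C$ denote positive constants that do not depend on $N$.

## III. BACKGROUND OF THE APPROACH

For a precision $t\in(0,1)$, let $J=S$ if $S<\infty$ and $J=\lceil\log t/\log\eta\rceil$ otherwise. Define the candidate filters and their distances by
$$\mathcal A(t)=\{a\in (t/J)\mathbb Z^J:\ |a_j|\le\zeta\eta^j\},\qquad s_k(a)=u_k-x+\sum_{j=1}^Ja_ju_{k-j}.$$
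Rounding $\lambda$ toward zero gives $a^*\in\mathcal A(t)$ with
$$|x_k-x-s_k(a^*)|\le u_{\max}(1+\Lambda)t. \tag{3}$$
Moreover, $\log|\mathcal A(t)|\le CJ\log(2J/t)$.

We do not try to find $a^*$. For any array $T_{a,b}$,
$$\min_aT_{a,a^*}\le\min_a\max_bT_{a,b}\le\max_bT_{a^*,b}. \tag{4}$$
It therefore suffices to build, for each pair, an estimate that is accurate whenever one of its two members is $a^*$. Censoring by both members does this. It imposes two constraints on the inputs in place of $S+1$.

The following informal picture explains why two constraints are necessary. Suppose that $\mu$ contains a term $\cos\omega t$ with $\omega$ very large, and that $\vartheta$ has ripples at the frequencies $\omega\lambda_0,\dots,\omega\lambda_S$. Neither oscillation can be detected in the record. Together they add to the apparent regression function a product of slowly varying functions of the individual inputs. This product can imitate another filter. In an IIR system, however, the same density would need ripples at arbitrarily many separated frequencies, and Plancherel's identity forces most of them to be small.

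## IV. IDENTIFICATION ALGORITHM

### A. The Algorithm

**Step 1.** Choose $h>0$. For $a,b\in\mathcal A(h)$, select the times
$$K_{a,b}=\{k:\ J<k\le N,\ |s_k(a)|\le h,\ |s_k(b)|\le h\}.$$

**Step 2.** Let $Y_{a,b}$ be the mean of $y_k$ over $K_{a,b}$, or zero if this set is empty. Put
$$\hat\mu_N=\min_a\max_bY_{a,b}. \tag{5}$$

### B. Limit Properties

**Theorem 1.** *We have $R_N(\mathcal W_1)\asymp N^{-1/2}$, and for every fixed finite $S\ge2$,*
$$R_N(\mathcal W_S)\asymp(\log N/N)^{1/2}.$$
*The first rate is attained by the estimate of [1] with $h=N^{-1/4}$. The second is attained by (5) with $h=(\log N/N)^{1/4}$. The lower bounds hold already for white Gaussian noise, continuous $\mu$, and continuous densities in any prescribed uniform neighborhood of $\vartheta_0$.*

(See Appendices B and C.)

The original censored sample mean is thus optimal for $S=1$ and suboptimal for $S\ge2$.

The rate in [1] is stated for a fixed system, so we also give a lower bound of that kind. Let $S=1$ and let the noise be white $\mathcal N(0,\sigma^2)$. Let $\mathcal X$ consist of the systems $(\lambda_1,\mu,\vartheta)\in\mathcal W_1$ such that $\lambda_1\ge0$, $\vartheta$ is continuous, and $\mu$ is bounded, uniformly continuous and satisfies (2) for all real $t$. With uniform distances for $\mu$ and $\vartheta$, this is a complete metric space.

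**Theorem 2.** *For any sequences of estimates $\hat\mu_N$ and $\hat\lambda_N$, there is a dense $G_\delta$ subset of $\mathcal X$ on which*
$$\limsup_{N\to\infty}\sqrt N\log N\;E[\hat\mu_N-\mu(x)]^2=\infty,\qquad \limsup_{N\to\infty}(\log N)^4E[\hat\lambda_N-\lambda_1]^2=\infty .$$

(See Appendix D.)

## V. GENERALIZATION FOR THE IIR LINEAR FILTER

**Theorem 3.** *We have $c(\log N/N)^{1/2}\le R_N(\mathcal W_\infty)\le C\log N/\sqrt N$. The upper bound is attained by (5) with $h=(\log^2N/N)^{1/4}$.*

(See Appendices B and C.)

The lower bound comes from the FIR members of $\mathcal W_\infty$. We now exclude them. For $\gamma\in(0,1)$, call $\lambda$ *$\gamma$-gapless* if for every $t\in(0,\gamma]$ some $j\ge1$ satisfies $\gamma t\le|\lambda_j|\le t$. Denote the corresponding subclass by $\mathcal W_\infty^\gamma$.

Every stable rational filter that is not FIR is gapless for some $\gamma$. Indeed, for a suitable $n$ and all large $j$, the nonzero vectors $(\lambda_j,\dots,\lambda_{j+n-1})$ follow a linear recursion with an invertible matrix. Their maximum norms tend to zero, but shrink by at most a fixed factor in each step.

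For such filters we replace the plain means by signed ones. Fix $\varepsilon\in(0,1/2]$ and put
$$h=N^{-1/3},\quad R=N^{\varepsilon/5},\quad \delta=h/R^4,\quad \ell=\lceil5/\varepsilon\rceil,\quad n_1=\lfloor N/2\rfloor,\quad \kappa=\frac{\rho}{20(1+\Lambda)}.$$
Let $\phi$ be a $C^\infty$ probability density, supported in $[-2\kappa,2\kappa]$ and positive on $[-\kappa,\kappa]$. Write $\phi_h(t)=\phi(t/h)/h$. We use the grid $\mathcal A(h^2)$ with $S=\infty$, so that $J\asymp\log N$.

**Step 1.** Consider the cells $[i\delta,(i+1)\delta)$ contained in $I$. On a cell $\mathcal C$, let $\mathbf p=(p_0,\dots,p_\ell)^T$ be the Legendre polynomials, orthonormal for the uniform law on $\mathcal C$, with $p_0=1$. Compute
$$\hat\Gamma=\frac1{n_1\delta}\sum_{k\le n_1}\mathbf p(u_k)\mathbf p(u_k)^T1\{u_k\in\mathcal C\}.$$
If the smallest eigenvalue of $\hat\Gamma$ is at least $c_0/2$, set $\psi=\mathbf p^T\hat\Gamma^{-1}e_0$ on $\mathcal C$, where $e_0=(1,0,\dots,0)^T$. Everywhere else set $\psi=0$.

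**Step 2.** For a pair $a\ne b$, let $j$ maximize $|b_j-a_j|$, and put $r=b_j-a_j$ and $v_k=[s_k(b)-s_k(a)]/r$. If $a=b$, put $j=1$, $r=0$ and $v_k=u_{k-1}$. Let
$$s'_k=\sum_{1\le i\le J,\ i\ne j}a_iu_{k-i},\qquad v'_k=v_k-u_{k-j}.$$
Neither of these involves $u_k$ or $u_{k-j}$. Define
$$W(s,v)=\phi_h(s)\phi(v)+\phi_h(s+rv)\phi(v)-\tfrac12\phi_h(s+rv/2)\phi(v/2), \tag{6}$$
$$G_k=W(s_k(a),v_k)\,\phi(s'_k)\,\phi(v'_k),\qquad w_k=G_k\,\psi(u_k)\,\psi(u_{k-j}).$$

**Step 3.** Let $T_{a,b}$ be the ratio $\sum w_ky_k/\sum w_k$, clipped to $[-M,M]$ and set to zero if undefined. The sums run over $k=n_1+i(J+1)\le N$, $i\ge1$. Put $\tilde\mu_N=\min_a\max_bT_{a,b}$.

**Theorem 4.** *For every $\gamma$ such that $\mathcal W_\infty^\gamma$ is nonempty,*
$$cN^{-2/3}\le R_N(\mathcal W_\infty^\gamma)\le\sup_{\mathcal W_\infty^\gamma}E[\tilde\mu_N-\mu(x)]^2\le C_{\gamma,\varepsilon}N^{-2/3+\varepsilon}.$$
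*The lower bound holds even if the filter is known and the density is known to be $\vartheta_0$. If $\vartheta$ is known and Step 1 is replaced by $\psi=1_I/\vartheta$, the bound $C_\varepsilon N^{-2/3+\varepsilon}$ holds on all of $\mathcal W_\infty$, including the FIR systems.*

(See Appendix E.)

## VI. EXAMPLE

Take $\zeta=1$, $\eta=1/2$, and the first-order filter $\lambda_j=\alpha^j$ with an unknown pole $\alpha\in(1/4,1/2)$. It is $1/4$-gapless, so Theorem 4 gives the error $O(N^{-2/3+\varepsilon})$.

Now cut the response after the first lag, leaving $(1,\alpha)$. By Theorem 2, every estimate fails to be $O(N^{-1/2}/\log N)$ for some such system with continuous $\mu$ and $\vartheta$. Removing the tail has made the problem polynomially harder.

## VII. CONCLUSION

Under A1)–A4), the optimal exponent is $1/2$ for finite memory and $2/3$ for gapless infinite memory. A factor $\sqrt{\log N}$ remains open in Theorem 3, and the factor $N^\varepsilon$ in Theorem 4. We have not treated IIR systems whose input has nonzero mean.

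The algorithms serve to establish rates. Their grids have polynomial size for fixed $S$ and size $\exp(O(\log^2N))$ for $S=\infty$. No claim is made about moderate sample sizes.

## APPENDIX

### A. Technical Lemmas

**Lemma 1.** *Assume A1) and fix $\kappa>0$. For all finitely supported $a,v$ with $|a_j|\le\zeta\eta^j$ and $\|v\|_2\le1$, and all $t\in(0,1]$,*
$$P\Big(\big|\sum_{j\ge1} a_ju_j\big|\le\kappa,\ \big|\sum_{j\ge1} v_ju_j\big|\le t\Big)\ge ct .$$
*For vectors supported in $\{1,\dots,S\}$ with $S$ fixed, the zero mean is not needed.*

*Proof.* We may assume $\|v\|_2=1$. Put $\rho'=\min(\rho/2,\kappa/(2\Lambda))$ and $p=2c_0\rho'\le1/2$. Write $u_j=B_jV_j+(1-B_j)V_j'$ with all variables independent. Here $B_j$ is Bernoulli($p$), $V_j$ is uniform on $[-\rho',\rho']$, and $V'_j$ is centered and bounded by $u_{\max}$.

Choose $J_0$ with $u_{\max}\Lambda\eta^{J_0}\le\kappa/2$, and let $\beta>0$ be small. Consider the event that $B_j=1$ whenever $j\le J_0$ or $|v_j|>\beta$, and that $\sum B_jv_j^2\ge p/2$. The last sum lies in $[0,1]$ and has mean $p$, so the event has probability at least $p^{J_0+\beta^{-2}}p/2$. On it, $|\sum a_ju_j|\le\kappa$. Condition on any $(B_j)$ in this event.

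The sum $X=\sum B_jv_jV_j$ is symmetric and unimodal. Its standard deviation $s$ lies between $s_0=\rho'\sqrt{p/6}$ and $\rho'$, and $EX^4\le3s^4$. The Paley–Zygmund and Chebyshev inequalities give $P(s/2\le|X|\le4s)\ge1/8$. Hence its density is at least $1/(56s)$ on $[-s/2,s/2]$.

The sum $X'=\sum(1-B_j)v_jV_j'$ has variance at most $u_{\max}^2$ and summands bounded by $\beta u_{\max}$. We have $P(|X'|\le s_0/4)\ge c$. This follows from Chebyshev's inequality if its standard deviation is at most $s_0/8$. Otherwise it follows from the Berry–Esseen theorem, once $\beta$ is small enough.

Thus $P(|X+X'|\le t)\ge ct$ for $t\le s_0/4$, and hence for $t\le1$. For fixed $S$, take $J_0=S$, so that $X'=0$. ∎

In Lemma 2 and Appendices C and D, the noise is white $\mathcal N(0,\sigma^2)$, and the estimate may also use $u_{-1},u_0$. Densities on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ refer to the uniform law.

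**Lemma 2 (resonance).** *Let $d\le2$, and let $\lambda_0=1,\lambda_1,\dots,\lambda_d$ be linearly independent over $\mathbb Q$. Let $\vartheta$ be a continuous zero-mean density on $[-u_{\max},u_{\max}]$, and let $m:\mathbb R\times\mathbb T^K\to\mathbb R$ be bounded and uniformly continuous. Let $q_{l,j}$, for $1\le l\le K$ and $0\le j\le d$, be continuous complex functions such that $\beta=\sum\|q_{l,j}\|_\infty$ is sufficiently small in terms of $\vartheta$.*

*Then there are continuous zero-mean densities $\vartheta_\omega$, $\omega\in\mathbb R^K$, with $|\vartheta_\omega-\vartheta|\le C\beta\vartheta$, where $C$ depends only on $\vartheta$, that have the following property. Put $\mu_\omega(t)=m(t,\omega t)$, and mix the laws of the data from the systems $(\lambda,\mu_\omega,\vartheta_\omega)$ over $\omega$ uniform on $[0,\Omega]^K$. For fixed $N$, as $\Omega\to\infty$, the mixture converges in total variation to the law of*
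$$u_k\ \text{i.i.d. with density }\vartheta,\qquad y_k=m(x_k,\Phi_{1,k},\dots,\Phi_{K,k})+z_k .$$
*Given the inputs, the $\Phi_{l,k}$ are independent, with densities $1+2\,\mathrm{Re}(Q_{l,k}e^{-\mathrm i\Phi})$, where $Q_{l,k}=\prod_jq_{l,j}(u_{k-j})$. In particular, the conditional mean of $\cos\Phi_{l,k}$ is $\mathrm{Re}\,Q_{l,k}$.*

*Proof.* Put
$$\Pi_\omega(u)=\prod_{l,j}\big[1+2\,\mathrm{Re}\big(q_{l,j}(u)e^{-\mathrm i\omega_l\lambda_ju}\big)\big]=1+O(\beta).$$
Let $\vartheta_\omega(u)=(\alpha_\omega+\alpha'_\omega u)\Pi_\omega(u)\vartheta(u)$, with the two coefficients chosen to give mass one and mean zero. They solve a linear system whose matrix is within $O(\beta)$ of $\mathrm{diag}(1,\int u^2\vartheta)$. Hence $(\alpha_\omega,\alpha'_\omega)=(1,0)+O(\beta)$.

Expand the product $\Pi_\omega$. By rational independence, every term other than the leading 1 has a frequency that is a nonzero linear form in $\omega$. The Riemann–Lebesgue lemma then gives $(\alpha_\omega,\alpha_\omega')\to(1,0)$ in probability.

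Apart from the factors $\alpha_\omega+\alpha'_\omega u_k$, the density of the data is a bounded continuous function of the phases $\varphi_{l,j,k}=\omega_l\lambda_ju_k$. This holds because $\omega_lx_k=\sum_j\varphi_{l,j,k-j}$. For almost every input record, the numbers $\lambda_ju_k$ are rationally independent. The phases therefore converge in law to independent uniform variables, as their Fourier coefficients show.

The mixture density consequently converges almost everywhere to its average over uniform phases. That average is the density of a model in which the $u_k$ have density $\vartheta$ and the phases are conditionally independent, with densities $1+2\,\mathrm{Re}(q_{l,j}(u_k)e^{-\mathrm i\varphi})$. Each phase enters at most one sum $\Phi_{l,k}=\sum_j\varphi_{l,j,k-j}$, and Fourier coefficients multiply under convolution. This identifies the limit. Scheffé's lemma gives convergence in total variation. ∎

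**Lemma 3.** *Let $|X|,|X'|\le A\le\sigma$, and let $z\sim\mathcal N(0,\sigma^2)$ be independent of both. The densities $p,p'$ of $X+z$ and $X'+z$ satisfy*
$$\Big(\int (p'-p)^2/p\Big)^{1/2}\le C\big(|EX-EX'|+A^2\big).$$

*Proof.* The ratio of $p$ to the density of $z$ is
$$E\exp\frac{yX-X^2/2}{\sigma^2}=1+\frac{y\,EX}{\sigma^2}+O\big(A^2(1+y^2)e^{|y|/\sigma}\big),$$
and it is at least $ce^{-|y|/\sigma}$. Subtract the same expansion for $p'$ and integrate. ∎

We also use Le Cam's bound [11]. Let $P$ and $P'$ be mixtures of laws of systems on which a parameter equals $\theta$ and $\theta'$, respectively. Then every estimate has, on these systems, maximal mean square error at least
$$(\theta-\theta')^2\,[1-\mathrm{TV}(P,P')]/8. \tag{7}$$
The bound passes to total variation limits of such mixtures.

### B. Upper Bounds in Theorems 1 and 3

Fix $a,b$. By Lemma 1, with probability at least $ch$,
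$$\Big|\sum_j a_ju_{k-j}\Big|\le\rho/2\quad\text{and}\quad|s_k(b)-s_k(a)|\le h/2.$$
This event does not involve $u_k$. Given the other inputs, it is accompanied by $|s_k(a)|\le h/2$ with probability at least $c_0h$. Hence $P(k\in K_{a,b})\ge ch^2$.

Within a residue class modulo $J+1$, the input windows are disjoint. Apply the Chernoff bound in each class and add the counts. All sets $K_{a,b}$ then have at least $cNh^2$ elements, except with probability
$$|\mathcal A|^2(J+1)\exp(-cNh^2/J)=O(N^{-2}).$$

By (2) and (3), $|\mu(x_k)-\mu(x)|\le Ch$ on $K_{a^*,b}=K_{b,a^*}$. Given the inputs, the mean of the noise over a nonempty set $K$ is sub-Gaussian with variance parameter $\sigma^2/|K|$. By (4) and the maximal inequality for sub-Gaussian variables,
$$E[\hat\mu_N-\mu(x)]^2\le C\Big(h^2+\frac{\log|\mathcal A|}{Nh^2}+\frac{\log|\mathcal A|}{N^2}\Big).$$
The last term covers the exceptional event, including empty sets. Now $\log|\mathcal A|=O(\log N)$ for finite $S$, and $\log|\mathcal A|=O(\log^2N)$ for $S=\infty$. This gives the bounds for (5).

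For $S=1$, apply the same argument to the single selection rule $|u_k-x|+|u_{k-1}|\le h$, whose probability is at least $2c_0^2h^2$. The risk is $O(h^2+1/(Nh^2))$. ∎

### C. Lower Bounds in Theorems 1 and 3

Put $d=\min(S,2)$, $g(t)=(1-|t-x|/h)_+$, $A=Lh/2$ and $\theta=\beta^{d+1}A$. We apply Lemma 2 with $K=1$ and $\vartheta=\vartheta_0$. The constant $\beta$ is so small that all resulting densities satisfy A1) and lie in the prescribed neighborhood. Consider the following limit laws.

- $P_0$ has the memoryless filter, $q=0$, and $m=\theta g+A(1-g)\cos\Phi$.
- $P_i$, $1\le i\le n$, has a filter $\lambda^{(i)}$ of order $d$, with $q_0=\beta g$, $q_j=\beta$ for $j\ge1$, and $m=A(1-g)\cos\Phi$.

All $\lambda^{(i)}$ share a fixed irrational $\lambda_1\in(0,\zeta\eta)$. If $d=1$, take $n=1$. If $d=2$, take $n\asymp h^{-1/2}$ values $\lambda_2^{(i)}\in(0,\zeta\eta^2)$, at least $\sqrt h$ apart and each rationally independent of $1,\lambda_1$.

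Since $1-g(t)\le|t-x|/h$, all the underlying systems satisfy A3). They have $\mu(x)=\theta$ for $P_0$ and $\mu(x)=0$ for the $P_i$.

Under each law, the outputs are independent given the inputs. Fix $k$, and put $g_0=g(u_k)$, $g_i=g(\sum_j\lambda^{(i)}_ju_{k-j})$ and $D_i=\{g_i>0\}$ for $i\ge0$. The conditional mean of $y_k$ is $\theta g_0$ under $P_0$ and $\theta g_0(1-g_i)$ under $P_i$. Outside $D_0\cup D_i$, the two conditional laws coincide. By Lemma 3, the square root $\chi_{i,k}$ of their $\chi^2$ divergence satisfies
$$\chi_{i,k}\le C\big(h\,1_{D_0\cap D_i}+h^2\,1_{D_0\cup D_i}\big).$$

Since the input density is bounded, $P(D_i)\le Ch$ for $i\ge0$ and $P(D_0\cap D_i)\le Ch^2$ for $i\ge1$. For $i\ne i'$, the event $D_0\cap D_i\cap D_{i'}$ forces $|u_{k-2}|\le2\sqrt h$. Given $u_{k-2}$, it confines $(u_k,u_{k-1})$ to a set of area $O(h^2)$. Its probability is therefore at most $Ch^{5/2}$. It follows that
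$$E\chi_{i,k}^2\le Ch^4,\qquad E\chi_{i,k}\chi_{i',k}\le Ch^{9/2}\quad(i\ne i').$$

Conditional independence and the Cauchy–Schwarz inequality give
$$\int\frac{dP_i\,dP_{i'}}{dP_0}\le E\prod_k(1+\chi_{i,k}\chi_{i',k})\le\exp\big(CN\,E\chi_{i,1}\chi_{i',1}\big).$$
For the last step, apply Hölder's inequality to the three residue classes modulo 3. Within each class the factors are independent and bounded. For $\bar P=n^{-1}\sum_iP_i$ we obtain
$$1+\chi^2(\bar P,P_0)\le(1-1/n)\,e^{CNh^{9/2}}+n^{-1}e^{CNh^4}.$$

Take $Nh^4=c$ if $d=1$ and $Nh^4=c\log N$ if $d=2$, with $c$ small. In the second case $n\ge N^{1/9}$. In both cases the right side is at most 2, so $\mathrm{TV}(\bar P,P_0)\le1/2$. Now (7) gives a risk of at least $\theta^2/16\asymp h^2$. ∎

### D. Proof of Theorem 2

By Fatou's lemma, both risks are lower semicontinuous on $\mathcal X$. For each of the two normalized risks and each $n$, the set where it exceeds $n$ for some $N\ge n$ is therefore open. By Baire's theorem it suffices to prove the following claim. On every ball in $\mathcal X$ and for all large $N$, the two maximal risks are at least
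$$cN^{-1/2}(\log N)^{-3/4}\quad\text{and}\quad c(\log N)^{-3}, \tag{8}$$
where $c$ may depend on the ball.

*The center.* Replace $\vartheta$ by $(1-t)\vartheta+t\vartheta_0$, and $\mu(x+v)$ by $(1-t)\mu(x+\mathrm{sgn}(v)(|v|-t)_+)$, with $t$ small. Also move $\lambda_1$ slightly. After shrinking the ball, we may assume that its center has these properties:

- $\lambda_1\in(0,\zeta\eta)$ is irrational, and the inequalities in A1) are strict;
- $|\mu(x)|<M$, and (2) holds on $\mathbb R$ with a constant $L_1<L$;
- $\mu$ is constant on some interval $[x-\rho_1,x+\rho_1]$.

For $|w|\le\kappa<\rho_1$, we then have
$$|\mu(t+w)-\mu(x)|\le L_1\rho_1|t-x|/(\rho_1-\kappa). \tag{9}$$

Choose $r\asymp(\log N)^{-3/2}$, positive and such that $\lambda_1'=\lambda_1e^r$ is irrational. Put $\tau=(\log N)^{-5/4}$ and
$$a(u)=(\lambda_1'-\lambda_1)u/\tau,\qquad x_k^+=u_k+\lambda_1u_{k-1},\qquad x_k^-=u_k+\lambda_1'u_{k-1}.$$
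Then $x_k^-=x_k^++\tau a(u_{k-1})$ and $\|a\|_\infty\to0$.

*Concealing the change of filter.* Let $p(v)=1/(\pi\cosh v)$ and $m_l=\int p\tanh^l$. The identity $\cosh(v-a)=\cosh v\cosh a\,(1-\tanh v\tanh a)$ expands $p(v-a)$ in a geometric series. Subtracting the integral of that series gives
$$p(v-a)=p(v)\Big[1+\sum_{l\ge1}\frac{\tanh^la}{\cosh a}\,(\tanh^lv-m_l)\Big]. \tag{10}$$

We use $N+2$ phases $\Phi_0,\dots,\Phi_{N+1}\in[-\pi,\pi]$. Let $V(\Phi)$ be the quantile of order $|\Phi_{N+1}|/\pi$ of the density
$$p(v)\Big[1+\sum_{l=1}^N2^{-l-2}(\tanh^lv-m_l)\cos\Phi_l\Big].$$
The bracket lies in $[1/2,3/2]$. Hence $[\tau V]_\kappa$, the value of $\tau V$ clipped to $[-\kappa,\kappa]$, is continuous in the phases.

With $g$ as in Appendix C, put $A=\alpha h$, $\theta=\beta^2A$, and
$$m_\pm(t,\Phi)=\mu(t+[\tau V]_\kappa)\pm\theta g(t)+A(1-g(t))\cos\Phi_0 .$$
Let $P_+$ and $P_-$ be the limit laws of Lemma 2 for $(\lambda_1,m_+)$ and $(\lambda_1',m_-)$. For both laws take
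$$q_{0,0}(u)=\beta\,\nu(u-x)\,|u-x|^{\mathrm i\pi/r},\qquad q_{0,1}(u)=\beta\,\nu(u)\,|\lambda_1u|^{-\mathrm i\pi/r},$$
where $\nu(u)=\min(1,|u|/h)$. For $P_+$ and $1\le l\le N$, take
$$q_{l,0}=\beta2^{-l},\qquad q_{l,1}(u)=\frac{4^{l+1}\tanh^la(u)}{\beta\cosh a(u)}.$$
All other $q_{l,j}$ are zero. For large $N$, the sum of the norms is at most $4\beta$. By (9), if $\kappa,\alpha,\beta$ are small constants and $h\to0$, all the underlying systems lie in the ball. Their characteristics take the values $\mu(x)\pm\theta$ at $x$.

Condition on the inputs. Under $P_-$, the variable $V_k^-=V(\Phi_{\cdot,k})$ has density $p$. Under $P_+$, by (10), the density of the corresponding $V_k^+$ is within $C\|a\|_\infty^N$ in $L^1$ of $p(\cdot-a(u_{k-1}))$. Also $P(|\tau V_k^-|>\kappa/2)=o(1/N)$.

We can therefore couple these variables so that, with probability $1-o(1)$, the first terms of $m_+$ and $m_-$ agree for all $k$. They are conditionally independent of the phases $\Phi_{0,k}$. Revealing and subtracting this common term can only increase the total variation distance.

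*The remaining terms.* Put $U=u_k-x$, $U'=u_{k-1}$, $g_\pm=g(x_k^\pm)$ and
$$f=\nu(U)\,\nu(U')\cos\Big(\frac\pi r\log\frac{|U|}{\lambda_1|U'|}\Big).$$
The remaining terms have conditional means $\theta[\pm g_\pm+(1-g_\pm)f]$. Their difference is $\theta[g_+(1-f)+g_-(1+f)]$. Their conditional laws coincide when $g_+=g_-=0$.

Suppose $|U'|\ge Ch/r$. The logarithm in $f$ is $O(h/|U'|)$ when $g_+>0$, and $r+O(h/|U'|)$ when $g_->0$. In both cases the factors $\nu$ equal one. Hence
$$E\big[g_\pm^2(1\mp f)^2\big]\le Ch\int\min\Big(1,\frac{h^2}{r^2u^2}\Big)du\le Ch^2/r .$$
By Lemma 3, the Kullback–Leibler divergence of the remaining terms is at most $CN(h^4/r+h^5)$. Take $h^4=cr/N$ with $c$ small. Pinsker's inequality gives $\mathrm{TV}(P_+,P_-)\le1/2+o(1)$.

Finally, $\theta^2\asymp\sqrt{r/N}$ and $\lambda_1'-\lambda_1\asymp r$. Thus (7) yields (8). ∎

### E. Proof of Theorem 4

*Lower bound.* Fix a filter in the class and the density $\vartheta_0$, take white Gaussian noise, and reveal the entire input. Compare $\mu=0$ with $\mu(t)=L(h-|t-x|)_+$. The density of $x_k$ is at most $C_0$, so the Kullback–Leibler divergence is at most $CNh^3$. Apply (7) with $h=cN^{-1/3}$.

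*Upper bound.* Consider a pair $(a,b)$ containing $a^*$. By the choice of $\kappa$, on the support of $G_k$ we have
$$|u_k-x|\le\rho/2,\qquad |u_{k-j}|\le\rho/2,\qquad |x_k-x|\le\rho.$$
The coefficients of $v'_k$ are at most one in modulus. Lemma 1 therefore gives $\pi_0:=E\phi(s_k')\phi(v_k')\ge c/\sqrt J$.

On a cell $\mathcal C$, let $\Gamma=\delta^{-1}\int_{\mathcal C}\mathbf p\mathbf p^T\vartheta$. Its eigenvalues are at least $c_0$. By Bernstein's inequality, with probability $1-O(1/N)$, on every cell
$$\|\hat\Gamma-\Gamma\|\le e_N:=C\sqrt{\log N/(N\delta)}=ChR^2\sqrt{\log N}.$$
We work on this event, which depends only on inputs up to time $n_1$. Then $|\psi|\le C$, and
$$\delta^{-1}\int_{\mathcal C}\mathbf p\,\psi\vartheta=\Gamma\hat\Gamma^{-1}e_0=e_0+O(e_N). \tag{11}$$

For a time $k$ used in Step 3, let $E'$ denote expectation given the inputs up to time $k-J-1$. This fixes both $\psi$ and the part of $x_k$ with lags beyond $J$. We claim that for every bounded Borel $f$ supported in $[-\rho,\rho]$,
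$$E'[w_kf(x_k-x)]=\pi_0\int\phi_hf+O(e_N\|f\|_\infty). \tag{12}$$
We prove it in three parts, assuming $\|f\|_\infty\le1$.

*1) Exact weights.* Let $w_k^*$ be the weight obtained with $\psi=1_I/\vartheta$. With this weight, $u_k$ and $u_{k-j}$ are integrated against Lebesgue measure. For fixed values of the other inputs, the map $(u_k,u_{k-j})\mapsto(s_k(a),v_k)$ has unit Jacobian. Substituting $v=2v'$ in the third term of (6) shows that
$$\iint W(s,v)f(s)\,ds\,dv=\iint W(s,v)f(s+rv)\,ds\,dv=\int\phi_hf .$$
In the first integral the third term of (6) cancels the second, and in the second integral it cancels the first.

By (3), $x_k-x$ equals $s+e$ or $s+rv+e$, where $e=O(h^2)$ does not depend on $u_k$. Shifting $s$ by $e$ changes $W$ by $O(h)$ in $L^1$. This proves (12) for $w_k^*$, with error $O(h)$. No gaplessness has been used.

To compare $w_k$ with $w_k^*$, put $\Omega=R^3/h$ and split $f=f_1+f_2$. Here $\hat f_1(\omega)=\hat f(\omega)\chi(\omega/\Omega)$, where $\chi$ is smooth, compactly supported and equal to one on $[-1,1]$. Then $\|f_1^{(l)}\|_\infty\le C_l\Omega^l$. The function $f_2$ is bounded in $L^2$ and $L^\infty$, and $\hat f_2$ vanishes on $[-\Omega,\Omega]$.

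*2) Low frequencies.* Fix the other inputs, and regard $F=G_kf_1(x_k-x)$ as a function of $(u_k,u_{k-j})$. Its derivatives of order $l$ are $O(h^{-1}\Omega^l)$. Since $\Omega\delta=1/R$, on each product of two cells $F$ equals a polynomial of degree at most $\ell$ and size $O(1/h)$, up to an error $O(h^{-1}R^{-\ell})$.

The support of $F$ lies in three strips of width $O(h)$. The product cells meeting it therefore have total area $O(h)$, and they lie in $I\times I$. Applying (11) in both variables gives
$$E'[(w_k-w_k^*)f_1(x_k-x)]=O(e_N+R^{-\ell})=O(e_N).$$

*3) High frequencies.* We show that $E'[w_kf_2(x_k-x)]=O(N^{-B})$ for every $B$. Only the boundedness of $\psi$ is used, so the same holds for $w_k^*$.

Write $G_k=H(s_k(a),v_k,s_k',v_k')$, where $H(s,v,s',v')=W(s,v)\phi(s')\phi(v')$. For every $l$, we have $|\hat H(\xi)|\le C_lh^{-1}(1+h|\xi|)^{-l}$. In the Fourier inversion formula for $H$, the region $|\xi|>R/h$ therefore contributes $O(N^{-B})$, and $\int|\hat H|\le Ch^{-5}$.

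Fix $|\xi|\le R/h$. The corresponding exponential is a unimodular constant times $\exp(\mathrm i\sum_{i=0}^J\nu_iu_{k-i})$, with $|\nu_i|\le CR/h$. By independence and Plancherel's identity, its contribution is at most
$$C\int_{|\omega|\ge\Omega}|\hat f_2(\omega)|\prod_{i=0}^J|\varphi_i(\omega\lambda_i+\nu_i)|\,d\omega. \tag{13}$$
Here $\varphi_i(t)=\int e^{\mathrm itu}\psi(u)\vartheta(u)\,du$ for $i\in\{0,j\}$. All other $\varphi_i$ equal the characteristic function $\varphi$ of the input.

Apply gaplessness with $t=\gamma(\gamma/2)^n$, $n=0,1,\dots$. It provides $D\ge c\log R$ taps of modulus at least $1/R$ whose values are at least $1/R$ apart. Their indices are at most $J$, because later taps are $O(h^2)$. We may discard the index $j$. For $|\omega|\ge\Omega$, the corresponding arguments $t_i=\omega\lambda_i+\nu_i$ are at least $R^2/h-2CR/h\ge1$ apart.

We now use the large sieve inequality [12] in its elementary form. Since $|\varphi(t)|^2\le\int_{t-1/2}^{t+1/2}(|\varphi|^2+2|\varphi\varphi'|)$, Plancherel's identity gives
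$$\sum_i|\varphi(t_i)|^2\le2\pi(1+2u_{\max})\|\vartheta\|_2^2\le C.$$
By the inequality of arithmetic and geometric means, the product of these $D$ factors is at most $(C/D)^{D/2}$. As $D\ge c\log N$, this is $O(N^{-B})$ for every $B$.

The remaining factors in (13) have a bounded product, and the factor with $i=0$ is bounded in $L^2(d\omega)$. The Cauchy–Schwarz inequality now bounds (13) by $O(N^{-B})$. Integrating against $|\hat H|$ completes the proof of (12).

*Conclusion.* Step 3 uses $n\asymp N/\log N$ disjoint windows. We have $|w_k|\le C/h$ and $E'w_k^2\le C/h$. Apply (12) to $f=1_{[-\rho,\rho]}$ and to
$$f^\circ(t)=[\mu(x+t)-\mu(x)]\,1_{[-\rho,\rho]}(t).$$
By (2), $\int\phi_hf^\circ=O(h)$.

For martingale differences bounded by $C/h$ with conditional variances at most $C/h$, Freedman's inequality [13] bounds the probability that their average exceeds $t\le1$ in modulus by $2\exp(-cnht^2)$. Take $t=h\log^3N$, so that this probability is $2\exp(-c\log^5N)$. Apply it to $w_k$, $w_kf^\circ(x_k-x)$ and $hw_k^2$, each centered by $E'$.

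The last of these gives $\sum w_k^2\le Cn/h$. By A4), the same probability bound then applies to $n^{-1}\sum w_kz_k$. There are $\exp(O(\log^2N))$ pairs. Hence, with probability $1-O(1/N)$, for all pairs containing $a^*$,
$$n^{-1}\sum w_k=\pi_0+O(hR^2\log^3N),\qquad n^{-1}\sum w_k[y_k-\mu(x)]=O(hR^2\log^3N).$$
On this event, $\pi_0\ge c/\sqrt J$ and (4) give $|\tilde\mu_N-\mu(x)|\le ChR^2\log^{7/2}N$. Off it, the error is at most $2M$. The risk is therefore $O(N^{-2/3}R^4\log^7N)=O(N^{-2/3+\varepsilon})$.

If $\vartheta$ is known, then $w_k=w_k^*$. Parts 2) and 3) are unnecessary, and the bound holds for every filter satisfying A2). ∎
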